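# Fairness Under Arbitrary Prevalence Drift: Rigidity, Adaptation, and Label-Free Post-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier faces group prevalences that keep changing. It rarely sees labels, and it may be audited over any period. We determine which fairness guarantees can be kept in this situation. The results cover all adaptive algorithms, every criterion given by polynomial equations in the confusion table, any number of groups and classes, hidden sensitive attributes, and approximate forms of group-conditional prior probability shift.

*First*, we prove a rigidity theorem. A criterion can be maintained on all long time windows, together with any accuracy requirement, if and only if it can be replaced by linear constraints fixed before deployment. In that case it can be maintained without labels, with error $O(\sqrt{\log T/L})$ on every window of length $L$ in a deployment of length $T$. This order is optimal.

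*Second*, we find all attainable risk guarantees for the three standard criteria. The outcome reverses the known picture for fixed classifiers. Demographic parity can follow the drift, but under equalized odds no adaptive algorithm has a better guarantee than a fixed classifier.

*Third*, we give a forecasting algorithm that needs no identifiability assumption. At high confidence it is optimal on every instance, up to sampling noise and a logarithmic factor in the confidence exponent.

## 1 Introduction

Suppose that a lender recomputes its thresholds every week, because default rates move differently in different communities. Each weekly classifier satisfies equalized odds exactly. A regulator then pools the decisions from March to October and finds a large gap in error rates. This is Simpson's paradox (Simpson, 1951): qualified applicants from one group arrived mostly in strict weeks, and those from another in lenient weeks. Could a better updating scheme have passed every such audit and still profited from adapting?

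Asiaee and Aryan (2026) analyze a single *group-conditional prior probability shift* (GPPS), in which $P(Y\mid A)$ changes and $P(X\mid Y,A)$ does not. They show that a fixed classifier retains equalized odds but generally loses demographic parity and predictive parity. Their algorithm, TAP-GPPS, restores demographic parity from an unlabeled target sample. They leave open approximate GPPS and restricted access to $A$, and they note the difficulty of correcting predictive parity without labels.

We address the question behind that work: which guarantees can *any* label-free system keep, however the prevalences move? The main obstacle is that most fairness criteria are nonconvex in the pooled confusion table. An algorithm with unlimited memory might therefore exploit cancellations between periods. We prove that it gains nothing by doing so.

**Contributions.**

- **Rigidity theorem.** Every sustainable polynomial criterion reduces to fixed linear constraints (Theorem 4.1). For convex accuracy requirements, sustainability is decided by a condition on a single round. Either a constant violation is unavoidable, or the parametric rate is attainable on all windows at once.
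- **Exact risk guarantees.** We characterize the attainable risk profiles under demographic parity, equalized odds and predictive parity (Theorem 4.3).
- **Label-free algorithm.** We construct prevalence forecasts that can be passed to any post-processing policy (Theorem 5.1). For the purposes of an audit, they behave as if their total squared Hellinger error were logarithmic in $T$, even when the drift is unpredictable.
- **Optimality.** The algorithm is nearly optimal for every convex drift model and every finite family of audits, including audits with tolerances (Theorem 6.1).

Appendix A reviews earlier work, and Appendix B contains all proofs.

## 2 Setup and Notation

### 2.1 Rules and Confusion Tables

Features $X$, labels $Y$, groups $A$ and decisions $D$ take values in finite sets $\mathcal X,\mathcal Y,\mathcal A,\mathcal D$. The system observes only $X$. When the attribute is available at deployment, we make it a coordinate of $X$. For a law $P$ of $(X,Y,A)$, let $P^X$ denote the law of $X$.

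A *rule* $h$ assigns to each $x$ a distribution $h(\cdot\mid x)$ on $\mathcal D$. Its *confusion table* under $P$ is

$$c(h,P)_{ayd}=\sum_x P(x,y,a)\,h(d\mid x).$$

This is a probability vector in $\mathbb R^k$, where $k=|\mathcal A||\mathcal Y||\mathcal D|$. It is affine in $h$ and in $P$ separately.

Norms and distances are Euclidean unless marked otherwise. We write $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. This function is jointly convex, is at most 2, and satisfies $\|p-q\|_1\le 2H(p,q)$.

### 2.2 Fairness Criteria

**Definition 2.1 (Parity criterion).** A *parity criterion* is the common zero set $W\subseteq\mathbb R^k$ of a family of homogeneous polynomials of positive degree.

The entries of a table sum to one, so every polynomial equation on tables can be made homogeneous. Independence means that a matrix of joint probabilities has rank at most one, which is a system of quadratic equations. The standard criteria impose this rank condition on the following matrices.

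- **Demographic parity (DP):** $(\sum_y c_{ayd})_{a,d}$.
- **Equalized odds (EO)** (Hardt et al., 2016): $(c_{ayd})_{a,d}$ for each $y$.
- **Predictive parity (PP)** (Chouldechova, 2017): $(c_{ay1})_{a,y}$.

After clearing denominators, equality across groups of $F_1$ scores, diagnostic odds ratios or AUCs is also a parity criterion. A condition on a group is vacuous when its conditioning event has probability zero. We express all other requirements, such as accuracy, capacity or minimum acceptance rates, by a closed set $C\subseteq\mathbb R^k$.

## 3 Arbitrary Prevalence Drift

**Definition 3.1 (Deployment).** A *drift model* is a known, nonempty, compact convex set $\mathcal P$ of laws of $(X,Y,A)$. Each round $t=1,\dots,T$ proceeds as follows.

1. The learner draws a rule $h_t$ from a distribution determined by $X_1,\dots,X_{t-1}$ and its earlier draws.
2. Simultaneously, the environment chooses $P_t\in\mathcal P$. It knows the learner's algorithm and the entire past.
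3. An individual $(X_t,Y_t,A_t)\sim P_t$ receives a decision drawn from $h_t(\cdot\mid X_t)$. The learner observes $X_t$ only.

All random draws have countable support. A *window* is an interval $I$ of rounds, and its *pooled table* is

$$c_I=\frac1{|I|}\sum_{t\in I}c(h_t,P_t).$$

By Azuma's inequality, the realized frequencies agree with $c_I$ entrywise to within $\sqrt{2\log(2kT^2/\delta)/|I|}$, on all windows at once, with probability at least $1-\delta$.

**Intuition and examples.** In *exact GPPS* with binary labels, the group shares $w_a>0$ and the conditionals $P_{\rm src}(x\mid y,a)$ are fixed. Then $\mathcal P=\{P_\pi:\pi\in\Pi\}$, where the prevalences $\pi_a=P(Y=1\mid A=a)$ range over a box $\Pi$. In *approximate GPPS* we require only

$$\sum_x\big|P(x,y,a)-P(y,a)P_{\rm src}(x\mid y,a)\big|\le\eta\,P(y,a)\qquad\text{for all }y,a.$$

The allowance $\eta$ can also absorb error in estimating the source conditionals. The group shares may be allowed to range over a polytope as well. All of these models are polytopes.

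For a polytope, the error bound of Hoffman (1952) gives a finite $\Lambda$ with the following property. For all $P,\hat P\in\mathcal P$ there is $P'\in\mathcal P$ such that

$$P'^X=\hat P^X,\qquad \|P-P'\|_1\le\Lambda\|P^X-\hat P^X\|_1. \tag{1}$$

This does not require $P^X$ to determine $P$.

**Definition 3.2 (Sustainability).** A closed set $C$ is *sustainable* if, for every $\varepsilon>0$, there are a horizon $T\ge1/\varepsilon$ and a learner such that

$$\Pr\big(\operatorname{dist}(c_I,C)>\varepsilon\big)\le\varepsilon$$

for every fixed sequence $P_1,\dots,P_T\in\mathcal P$ and every window with $|I|\ge\varepsilon T$.

This is a weak requirement. It asks for no rate, considers one long window at a time, and involves only nonadaptive environments. We compare it with a noiseless ideal.

**Definition 3.3 (Plans).** A *scenario* is a finite sequence $u=((P_1,\tau_1),\dots,(P_n,\tau_n))$ of laws in $\mathcal P$ and positive durations. Write $u_i$ for its first $i$ terms and $|u|=\sum_i\tau_i$. A *plan* $\sigma$ assigns a rule $\sigma(u)$ to each nonempty scenario, depending only on $(P_i^X,\tau_i)_{i\le n}$. The *position* reached by the plan is

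$$z(u)=\sum_{i\le n}\tau_i\,c(\sigma(u_i),P_i).$$

The plan *keeps* $C$ if $(z(v)-z(u))/(|v|-|u|)\in C$ whenever $v$ strictly extends $u$. Here $u$ may be empty.

## 4 Rigidity and Adaptation of Fairness Criteria

For a horizon $T$ and a failure probability $\delta\in(0,1)$, define

$$B(N)=6k\log(3T)+3\log(N/\delta)+6.$$

### 4.1 Rigidity: Sustainable Criteria Are Linear

**Theorem 4.1 (Rigidity).** Let $\mathcal P$ be a polytope, $W$ a parity criterion and $C$ any closed set. The following are equivalent.

**(a)** $C\cap W$ is sustainable.

**(b)** For some linear subspace $V\subseteq W$, there is a plan that keeps $C\cap V$.

**(c)** There is a linear subspace $V\subseteq W$ with the following property. For all $T$ and $\delta$, some learner ensures against every adaptive environment, with probability at least $1-\delta$, that

$$\operatorname{dist}(c_I,C\cap V)\le2\Lambda\sqrt{\frac{B(T^2)}{|I|}}+\frac1{|I|}\qquad\text{for all windows }I.$$

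If $C$ is convex, these statements are also equivalent to:

**(d)** There is a linear subspace $V\subseteq W$ such that every $\hat P\in\mathcal P$ admits a rule $h$ with

$$c(h,P)\in C\cap V\qquad\text{for all }P\in\mathcal P\text{ with }P^X=\hat P^X.$$

The main implication is (a)$\Rightarrow$(b). Compactness turns a sequence of learners into a plan. We then consider the smallest algebraic set containing the plan's possible future positions. Algebraic sets cannot shrink forever, so after a suitable history this set stops changing. We steer the plan to one of its smooth points and take $V$ to be the tangent space there.

The subspace $V$ is fixed before deployment. Being able to satisfy $W$ separately at each distribution is therefore not enough.

### 4.2 Independence Criteria Freeze a Margin

Suppose that $W$ expresses $A\perp U\mid S$, where $U$ and $S$ are functions of $(Y,D)$. Let $\Gamma_s(c)$ be the matrix with entries $\Pr_c(A=a,U=u,S=s)$, with rows indexed by $a$ and columns by $u$.

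**Corollary 4.2 (Frozen margins).** Under the assumptions of Theorem 4.1, $C\cap W$ is sustainable if and only if $C$ is sustainable together with one of the following constraints for each $s$:

1. every row of $\Gamma_s(c)$ is a multiple of a probability vector fixed in advance; or
2. every column of $\Gamma_s(c)$ is a multiple of a probability vector fixed in advance.

In each stratum, then, the system must commit either to the distribution of outcomes or to the demographic composition.

### 4.3 Attainable Risk Under the Standard Criteria

Consider exact GPPS with binary labels and decisions, at least two groups, and a closed box $\Pi\subset(0,1)^{\mathcal A}$ with nonempty interior. Assume that $\pi\mapsto P_\pi^X$ is injective. This means that the differences $P_{\rm src}(\cdot\mid1,a)-P_{\rm src}(\cdot\mid0,a)$ are linearly independent, which allows $A$ to be hidden.

Let $R(c)$ be the misclassification rate of a table and $\pi(c)$ its prevalence vector. For an upper semicontinuous $\varphi:\Pi\to\mathbb R$, let $C_\varphi$ be the closed set of tables with group shares $w$, with $\pi(c)\in\Pi$, and with $R(c)\le\varphi(\pi(c))$. We call $\varphi$ *attainable* under $W$ if $C_\varphi\cap W$ is sustainable.

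For a subspace $V$, let

$$R_V(\pi)=\min\{R(c(h,P_\pi)):c(h,P_\pi)\in V\},$$

with $\min\emptyset=+\infty$. The concave envelope $\operatorname{cav}f(\pi)$ is the supremum of $\sum_i\alpha_if(\pi^i)$ over finite convex combinations $\pi=\sum_i\alpha_i\pi^i$. We use three kinds of subspace:

$$\begin{aligned}
V_{\rm DP}&=\{c:\textstyle\sum_yc_{ayd}/w_a\text{ does not depend on }a,\text{ for each }d\},\\
V_v&=\{c:c_{a11}=v(c_{a01}+c_{a11})\text{ for all }a\},\\
V^\beta&=\{c:c_{ay1}=\beta_a\textstyle\sum_{a'}c_{a'y1}\text{ for all }a,y\}.
\end{aligned}$$

Here $v\in[0,1]$, and $\beta$ is a probability vector on $\mathcal A$. We abbreviate $R_{V_{\rm DP}}$ to $R_{\rm DP}$.

**Theorem 4.3 (Attainable risk profiles).**

1. Under DP, $\varphi$ is attainable if and only if $\varphi\ge\operatorname{cav}R_{\rm DP}$.
2. Under EO, $\varphi$ is attainable if and only if a single fixed EO rule $h$ satisfies $R(c(h,P_\pi))\le\varphi(\pi)$ for all $\pi\in\Pi$.
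3. Under PP, $\varphi$ is attainable if and only if $\varphi\ge\operatorname{cav}R_{V_v}$ for some $v$, or $\varphi\ge\operatorname{cav}R_{V^\beta}$ for some $\beta$.

Predictive parity can therefore be maintained without labels. The system must fix in advance either the common predictive value or each group's share of the acceptances.

**Remark 4.4 (Labels do not help).** The necessity statements also hold for a learner that sees past labels and is told $P_t$ before choosing $h_t$. Here $P^X$ determines $P$, so the simulation in Lemma B.1 can supply this information. The limitation on EO comes from the criterion itself.

## 5 Label-Free Forecasting and Post-Processing

### 5.1 What the Forecasts Guarantee

A *policy* is a sequence of deterministic maps $h_t=\psi_t(\hat P_1,\dots,\hat P_t)$ from forecasts in $\mathcal P$ to rules. No continuity is assumed. One example is to deploy the best DP rule for the current forecast.

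Under arbitrary drift, no forecaster can be accurate in each round. We aim instead for forecasts that would have been accurate along *some* admissible path with the same audit outcome as the true path.

A *statistic* is a sequence of affine maps $g_t$ from $\mathcal P$ to the unit ball of $\mathbb R^k$, where $g_t$ may depend on $\hat P_1,\dots,\hat P_t$. The statistic of a window $I$ is $g_t(P)=\mathbf 1\{t\in I\}\,c(h_t,P)$.

**Theorem 5.1 (Forecasts that explain every audit).** Fix any drift model, any policy, and statistics $(g_{j,t})_t$ for $j=1,\dots,N$. Against every environment, Algorithm 1 ensures the following with probability at least $1-\delta$. For each $j$ there are $\tilde P_1,\dots,\tilde P_T\in\mathcal P$ such that

$$\sum_{t=1}^TH^2(\hat P_t^X,\tilde P_t^X)\le B(N),\qquad\Big\|\sum_{t=1}^T\big(g_{j,t}(P_t)-g_{j,t}(\tilde P_t)\big)\Big\|\le1.$$

The bound does not depend on $|\mathcal X|$, on the dimension of $\mathcal P$, on any condition number, or on the amount of drift.

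### 5.2 The Algorithm

Discard feature values that have probability zero throughout $\mathcal P$. Fix a finite grid $\mathcal G\subset\mathcal P$ whose members have positive feature marginals, such that

$$\text{every }P\in\mathcal P\text{ has some }\hat P\in\mathcal G\text{ with }P^X\le(1+1/T)\hat P^X\text{ pointwise.} \tag{2}$$

Let $\Theta$ be a $1/(2T)$-net of the ball of radius $2T$ in $\mathbb R^k$, with $|\Theta|\le(1+8T^2)^k\le(3T)^{2k}$.

> **Algorithm 1: Defensive post-processing**
>
> Give each test $m=(j,\theta)\in\{1,\dots,N\}\times\Theta$ an initial capital of 1. In round $t$:
>
> 1. For each candidate forecast $\hat P\in\mathcal G$, with marginal $\hat q$, and each test $m$, choose
> $$P^m\in\arg\max_{P\in\mathcal P}\ \langle\theta,g_{j,t}(P)\rangle+\sum_x\hat q(x)\log P^X(x).$$
> Here $g_{j,t}$ is evaluated with $\hat P_t=\hat P$. Let $q^m$ be the marginal of $P^m$, and define the bet
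> $$e^m_{\hat P}(x)=\exp\big(H^2(\hat q,q^m)/2\big)\sqrt{q^m(x)/\hat q(x)}.$$
> 2. Let $\omega_m$ be the current capitals, normalized to sum to one. Choose a distribution $\mu$ on $\mathcal G$ that minimizes
> $$\max_{P\in\mathcal P}\ \mathbb E_{\hat P\sim\mu}\,\mathbb E_{X\sim P^X}\sum_m\omega_me^m_{\hat P}(X).$$
> 3. Draw $\hat P_t\sim\mu$ and deploy $h_t=\psi_t(\hat P_1,\dots,\hat P_t)$.
> 4. Observe $X_t$ and multiply the capital of each test $m$ by $e^m_{\hat P_t}(X_t)$.

## 6 Theoretical Guarantees

### 6.1 Optimality on Every Instance

The constant $\Lambda$ can be large, and real audits have finite horizons and tolerances. The next result covers these cases for every drift model, polyhedral or not.

Fix windows $I_1,\dots,I_N$, arbitrary nonempty sets $C_1,\dots,C_N\subseteq\mathbb R^k$, and a number $b\ge k\log(3T)+\log N$. A run *passes with slack $r\ge0$* if

$$\operatorname{dist}(c_{I_j},C_j)\le r\sqrt{b/|I_j|}\qquad\text{for all }j.$$

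A policy is *$b'$-robust with slack $r$* if the run $(h_t,\tilde P_t)_{t\le T}$ passes with slack $r$ for all forecasts $\hat P_t$ and all laws $\tilde P_t\in\mathcal P$ satisfying $\sum_tH^2(\hat P_t^X,\tilde P_t^X)\le b'$. This is a deterministic property that involves no data.

**Theorem 6.1 (Instance-wise optimality).**

1. If a policy is $15b$-robust with slack $r$, then Algorithm 1 passes with slack $r+1$ against every environment, with probability at least $1-e^{-b}$.
2. Suppose that some learner passes with slack $r$ against every environment, with probability at least $1-e^{-45b\log(3T)}$. Then some policy is $b$-robust with slack $r+12$.

Thus every sufficiently reliable learner can be replaced by Algorithm 1 combined with a deterministic policy. The confidence exponent loses a factor $O(\log T)$, and the tolerance grows by the order of the sampling noise.

### 6.2 No Loss During Stable Periods

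Take the setting of Section 4.3 with $A$ observed. Let

$$\kappa=\min_a\operatorname{TV}\big(P_{\rm src}(\cdot\mid1,a),P_{\rm src}(\cdot\mid0,a)\big)>0.$$

Consider the policy that deploys an optimal DP rule for the forecast prevalences. This is the population rule that TAP-GPPS approximates.

**Corollary 6.2 (Tracking demographic parity).** Let $B=B(2T^2)$ and $\varphi=\operatorname{cav}R_{\rm DP}$. With the statistics specified in Appendix B.5, Algorithm 1 ensures both of the following with probability at least $1-\delta$.

1. Every window satisfies $\operatorname{dist}(c_I,C_\varphi\cap V_{\rm DP})\le3\kappa^{-1}\sqrt{B/|I|}$.
2. Every window on which the prevalence vector is a constant $\pi$ satisfies $R(c_I)\le R_{\rm DP}(\pi)+5\kappa^{-1}\sqrt{B/|I|}$.

The algorithm is not told when stable periods begin or end.

## 7 Examples

Take two groups of equal size and let $X=(A,S)$, where the binary signal $S$ equals $Y$ with probability $p$, independently of $(Y,A)$.

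**The cost of equalized odds.** Let $p=0.6$ and $\Pi=[0.1,0.9]^2$. Rejecting everyone has risk $0.1$ at $\pi=(0.1,0.1)$, and accepting everyone has risk $0.1$ at $\pi=(0.9,0.9)$. Both rules satisfy DP and EO.

These two points are extreme in $\Pi$, so the attainable DP profile $\operatorname{cav}R_{\rm DP}$ is at most $0.1$ at both. For a fixed EO rule, however, the two risks sum to $1-(\mathrm{TPR}-\mathrm{FPR})\ge0.8$. By Theorem 4.3, every attainable EO profile is at least $0.4$ at one of the two points.

**Sharpness of the rate.** The logarithm in Theorem 4.1 cannot be removed.

**Proposition 7.1 (Lower bound).** Let $p=0.9$ and $\Pi=[0.4,0.6]^2$. Then DP with risk at most $0.3$ is sustainable. Suppose that $n=\lfloor T/L\rfloor\ge2$ and $\Delta=\sqrt{\log n/(8L)}\le0.1$. For every learner there is a fixed prevalence sequence on which, with probability at least $1-e^{-\sqrt n/4}$, some window of length $L$ has risk above $0.35$ or an acceptance-rate gap of at least $0.3\Delta$.

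For $\log T\ll L\le\sqrt T$, this matches Theorem 4.1 up to a constant.

## 8 Discussion

**Practical implications.** The choice of criterion determines how far a system may adapt. With fixed group shares, DP permits continual re-optimization. PP permits it once a predictive value or a composition of acceptances has been fixed. Under EO, updating cannot improve the guaranteed risk profile. In every case, auditors should examine pooled decisions, since fairness of each deployed rule need not imply fairness over a period.

**Limitations and extensions.** The drift model is assumed known and the alphabets finite. Algorithm 1 can take time exponential in $k$ and in the dimension of $\mathcal P$, and we have not tested it empirically. Condition (d) applies to exact parity with convex side constraints. A nonconvex tolerance region can be included in $C$ or handled by Theorem 6.1, but we do not know a one-round test for it. We also do not know whether the logarithmic loss in Theorem 6.1 is necessary.

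## 9 Conclusion

Under arbitrary prevalence drift, a polynomial fairness criterion can be maintained on all long windows exactly when a fixed linear version of it can. Unlabeled data then suffice at the parametric rate. For the standard criteria this identifies every attainable risk guarantee, and it shows that invariance under a shift and the ability to adapt to that shift are different properties.

## Broader Impact

These results can help institutions state guarantees that they are able to keep. Passing a statistical audit does not establish that individuals are treated justly. Some of the commitments identified here, such as fixed group shares of acceptances, may be unlawful in particular applications.

## Appendix A: Related Work

**Fairness under prior shift.** Biswas and Mukherjee (2021) and Asiaee and Aryan (2026) study transfer from one source to one target. Parikh et al. (2026) prove a related invariance for representations. Hou and Zhang (2024) give minimax rates for group-blind classification under a fixed distribution. These works do not consider decisions pooled across changing distributions.

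**Online label shift.** Wu et al. (2021) and Baby et al. (2023) control regret without target labels. They assume an invertible confusion matrix and impose no fairness constraint.

**Online fairness.** Blum et al. (2018) show that combining EO experts cannot in general preserve EO while achieving vanishing regret. This is the closest precursor of Theorem 4.3(2), which identifies every attainable guarantee under GPPS. Chzhen et al. (2021) characterize convex fairness objectives for the cumulative average, with the payoff and the attribute revealed after each round.

**Approachability.** The theory of Blackwell (1956) concerns averages taken from the first round. Under partial monitoring, Perchet (2011) characterizes approachable convex sets, and Perchet and Quincampoix (2015) treat general closed sets. Mannor et al. (2014) and Kwon and Perchet (2017) obtain rates. For a given $V$, condition (d) is Perchet's condition. Our contribution is that nonlinear criteria reduce to it when they must hold on all windows.

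Lehrer and Solan (2009) show that bounded memory forces an approachable set to contain a convex approachable set. Theorem 4.1 is similar in spirit, but it places no restriction on memory. The role of concave envelopes under long-run constraints goes back to Mannor et al. (2009).

**Defensive forecasting.** Step 2 of Algorithm 1 uses the test-passing principle of Sandroni (2003) and Vovk et al. (2005). Responding to artificial forecasts appears in Bernstein and Shimkin (2015) and Noarov et al. (2023). Inequality (3) below adapts the reverse information projection of Li (1999). Foster et al. (2022) relate adversarial regret to Hellinger distance on convex models. Theorem 6.1 is an analogue for families of nonconvex, vector-valued audits.

## Appendix B: Complete Proofs

### B.1 Proof of Theorem 5.1

*The grid exists.* By convexity, some $P^\circ\in\mathcal P$ has a positive feature marginal. Given $P$, let $\hat P=(TP+P^\circ)/(T+1)$. Then $(1+1/T)\hat P^X$ strictly exceeds $P^X$ in every coordinate, so it dominates the marginals in a neighborhood of $P$. Compactness gives a finite grid satisfying (2).

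*Two one-round inequalities.* The objective in Step 1 is upper semicontinuous and finite at $\hat P$. Hence its maximum is attained, and $q^m>0$. Put $L^m=\hat q/q^m$. Differentiating along the segment from $P^m$ to any $P\in\mathcal P$ gives

$$\mathbb E_{X\sim P^X}L^m(X)\le1-\langle\theta,g_{j,t}(P)-g_{j,t}(P^m)\rangle\le e^{-\langle\theta,\,g_{j,t}(P)-g_{j,t}(P^m)\rangle}. \tag{3}$$

Also, with $H^2=H^2(\hat q,q^m)$,

$$\mathbb E_{X\sim\hat q}\,e^m_{\hat P}(X)=e^{H^2/2}(1-H^2/2)\le1. \tag{4}$$

*The capitals stay small.* By (2) and (4), each $P$ admits a forecast for which the payoff in Step 2 is at most $1+1/T$. The payoff is bilinear in $(\mu,P)$, so the minimax theorem bounds the value of Step 2 by $1+1/T$.

Let $M=N|\Theta|$. Given the past, $P_t$ and $\hat P_t$ are independent, so the expected total capital after $T$ rounds is at most $eM$. From now on, a subscript $t$ denotes a quantity computed at the forecast drawn in round $t$. By Markov's inequality, with probability at least $1-\delta/2$,

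$$\prod_te^m_t(X_t)\le2eM/\delta\qquad\text{for all }m. \tag{5}$$

By (3), Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\prod_tL_t^m(X_t)\,e^{\langle\theta,\,g_{j,t}(P_t)-g_{j,t}(P_t^m)\rangle}\le2M/\delta\qquad\text{for all }m. \tag{6}$$

*Constructing the path.* Assume (5) and (6), and fix $j$. For $\tilde P\in\mathcal P^T$ define

$$\Phi(\theta,\tilde P)=\sum_tH^2(\hat P_t^X,\tilde P_t^X)+\Big\langle\theta,\sum_t\big(g_{j,t}(P_t)-g_{j,t}(\tilde P_t)\big)\Big\rangle.$$

Multiply (6) by the square of (5). The likelihood ratios cancel, and we obtain

$$\Phi\big(\theta,(P_t^m)_t\big)\le3\log(M/\delta)+2+3\log2\le B(N)-1\qquad(\theta\in\Theta).$$

Since $\Phi$ is $2T$-Lipschitz in $\theta$, it follows that $\min_{\tilde P}\Phi(\theta,\tilde P)\le B(N)$ whenever $\|\theta\|\le2T$. The function $\Phi$ is continuous, convex in $\tilde P$ and affine in $\theta$. The minimax theorem therefore gives a single path with

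$$\sum_tH^2(\hat P_t^X,\tilde P_t^X)+2T\Big\|\sum_t\big(g_{j,t}(P_t)-g_{j,t}(\tilde P_t)\big)\Big\|\le B(N).$$

This proves the theorem when $B(N)\le2T$. Otherwise take $\tilde P_t=P_t$ and use $H^2\le2$. ∎

### B.2 Proof of Theorem 4.1

The set of plans is a product of copies of the compact set of rules, with one factor for each sequence of marginals and durations. It is compact in the product topology. For each scenario $u$, the position $z(u)$ is a continuous function of the plan.

**Lemma B.1.** Every sustainable set $C$ is kept by some plan.

*Proof.* For a strict extension $v$ of $u$ and for $\eta>0$, consider the closed condition

$$\operatorname{dist}\Big(\frac{z(v)-z(u)}{|v|-|u|},\,C\Big)\le\eta. \tag{7}$$

By compactness, it suffices to satisfy any finite collection of these conditions. Let $\mathcal U$ be the finite set of scenarios involved, together with their prefixes. Rescale all durations by a common factor so that $|u|\le1$ on $\mathcal U$. This does not change the ratios in (7).

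Take the learner and the horizon $T\ge1/\varepsilon$ from Definition 3.2, for a small $\varepsilon$. Encode $u\in\mathcal U$ as a fixed sequence of laws by playing $P_i$ on the block of rounds $(T|u_{i-1}|,T|u_i|]$, and pad the sequence arbitrarily. Block $i$ has $T\tau_i+O(1)$ rounds.

The sequences $(P_i^X,\tau_i)_i$ arising from $\mathcal U$ form a finite tree. Simulate the learner down this tree, drawing features from the specified marginals and copying its state at each branch. Define $\sigma(u)$ to be the average rule used in the last block of $u$, and define $\sigma$ arbitrarily off the tree. This is a random plan. Along each $u\in\mathcal U$, the simulated rules have the same law as they would against the encoded sequence.

Tables are affine in the rule. Hence the ratio in (7) differs by $O(1/T)$ from the pooled table on the window $(T|u|,T|v|]$, with constants depending only on $\mathcal U$. For small $\varepsilon$, all these windows have length at least $\varepsilon T$. With probability at least $1-\varepsilon|\mathcal U|^2$, all the distances in (7) are therefore at most $\varepsilon+O(1/T)$. For small enough $\varepsilon$, some realization satisfies the chosen conditions. ∎

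A *real algebraic set* is the common zero set in $\mathbb R^k$ of a family of polynomials. We use two classical facts about such sets.

- Every nonempty family of real algebraic sets has a member that is minimal under inclusion. This follows from Hilbert's basis theorem.
- Every nonempty real algebraic set $Z$ has a proper algebraic subset $Z_{\rm sing}$ such that $Z\setminus Z_{\rm sing}$ is a smooth embedded submanifold (Whitney, 1957; Milnor, 1968, §2).

**Lemma B.2.** If a plan keeps $C\cap W$, then for some linear subspace $V\subseteq W$ there is a plan that keeps $C\cap V$.

*Proof.* Let $\sigma$ keep $C\cap W$. For a scenario $u$ and a number $\ell>|u|$, let $Z(u,\ell)$ be the smallest real algebraic set containing

$$\{z(v):v\text{ extends or equals }u,\ |v|<\ell\}.$$

Choose $(u^0,\ell)$ so that $Z=Z(u^0,\ell)$ is minimal among all these sets. If $u$ extends or equals $u^0$ and $|u|<\ell$, then $Z(u,\ell)\subseteq Z$. By minimality,

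$$Z(u,\ell)=Z. \tag{8}$$

The positions of these scenarios cannot all lie in $Z_{\rm sing}$, because $Z$ is the smallest algebraic set containing them. Fix such a scenario $u$ with $z(u)\notin Z_{\rm sing}$. Since $Z_{\rm sing}$ is closed, $Z$ is a smooth manifold near $z(u)$. Let $V$ be its tangent space at that point.

We claim that $V\subseteq W$. The plan keeps $W$, and $W$ is a cone, so $z(v)\in z(u)+W$ for every $v$ that extends or equals $u$. The set $z(u)+W$ is algebraic. Hence (8) gives

$$Z\subseteq z(u)+W.$$

Each vector of $V$ is the limit of $(\gamma(s)-z(u))/s$ as $s\downarrow0$, for some smooth curve $\gamma$ in $Z$ with $\gamma(0)=z(u)$. These quotients lie in the closed cone $W$, which proves the claim.

For a scenario $v$ and $\lambda>0$, let $u\cdot\lambda v$ denote $u$ followed by $v$ with its durations multiplied by $\lambda$. Define $\sigma_\lambda(v)=\sigma(u\cdot\lambda v)$. This is a plan, it keeps $C$, and its positions are

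$$z_\lambda(v)=\frac{z(u\cdot\lambda v)-z(u)}{\lambda}.$$

Fix $v$. For small $\lambda$, the point $z(u\cdot\lambda v)$ lies in $Z$ and is within $\lambda|v|$ of $z(u)$. By smoothness, its distance from $z(u)+V$ is $o(\lambda)$. Thus $\operatorname{dist}(z_\lambda(v),V)\to0$.

By compactness, the net $(\sigma_\lambda)$ has a cluster point as $\lambda\downarrow0$. That plan keeps $C$, because $C$ is closed, and all its positions lie in $V$. It therefore keeps $C\cap V$. ∎

*Proof of the theorem.* Lemmas B.1 and B.2 give (a)$\Rightarrow$(b).

For (b)$\Rightarrow$(c), let $\sigma$ keep $C\cap V$. Apply Theorem 5.1 to the policy $h_t=\sigma((\hat P_1,1),\dots,(\hat P_t,1))$ and the statistics of all windows, of which there are at most $T^2$. Fix a window $I$ and its path $\tilde P$. By (1), there are $P_t'\in\mathcal P$ with $P_t'^X=\hat P_t^X$ and

$$\|c(h_t,\tilde P_t)-c(h_t,P'_t)\|\le\|\tilde P_t-P_t'\|_1\le2\Lambda H(\hat P_t^X,\tilde P_t^X).$$

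A plan depends only on marginals and durations, so it assigns the same rules $h_t$ along the scenario $((P_t',1))_t$. Consequently $|I|^{-1}\sum_{t\in I}c(h_t,P_t')\in C\cap V$. By Cauchy–Schwarz, $c_I$ is within $2\Lambda\sqrt{B(T^2)/|I|}+1/|I|$ of this point.

For (c)$\Rightarrow$(a), take $\delta\le\varepsilon$ and $T$ large.

Finally, (b) implies (d) by considering scenarios with one term. Conversely, if $C$ is convex, applying the rule from (d) to the current marginal defines a plan that keeps the convex set $C\cap V$. ∎

### B.3 Proofs of Corollary 4.2 and Theorem 4.3

*Corollary 4.2.* Either constraint forces rank at most one, which gives sufficiency. For necessity, take $V$ from Theorem 4.1(b) and replace it by the span of the probability vectors it contains. The plan still keeps $C\cap V$, so this set is sustainable. Each $\Gamma_s(V)$ is a linear space of matrices of rank at most one, spanned by nonnegative matrices.

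We recall the standard description of such spaces. Any two nonzero members share their column space or their row space, since otherwise their sum has rank two. Suppose that two members have different column spaces. They then share a row space. Every other nonzero member differs in column space from at least one of the two, so it shares that row space as well. Thus all nonzero members have a common row space or a common column space. By nonnegativity, this line is spanned by a probability vector. If $\Gamma_s(V)=\{0\}$, any probability vector works. ∎

*Theorem 4.3.* We first show that

$$\varphi\text{ is attainable under }W\iff\varphi\ge\operatorname{cav}R_V\text{ for some subspace }V\subseteq W. \tag{9}$$

Suppose that a plan keeps $C_\varphi\cap V$, and give it a scenario $((P_{\pi^i},\alpha_i))_i$ with $\sum_i\alpha_i=1$. The table of term $i$ lies in $V$, so its risk is at least $R_V(\pi^i)$. The pooled table lies in $C_\varphi$. Hence $\sum_i\alpha_iR_V(\pi^i)\le\varphi(\sum_i\alpha_i\pi^i)$.

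Conversely, suppose that $\varphi\ge\operatorname{cav}R_V$. Respond to each $\pi$ with a rule attaining $R_V(\pi)$. This is a plan because $P^X_\pi$ determines $\pi$, and it keeps $C_\varphi\cap V$. Theorem 4.1 now gives (9).

For DP, we have $V_{\rm DP}\subseteq W$, and every table in $W$ with group shares $w$ lies in $V_{\rm DP}$. So $R_V\ge R_{\rm DP}$ for every subspace $V\subseteq W$, and part 1 follows.

For EO, take $V$ from (9). Then $R_V$ is finite on $\Pi$. For $y=1$, the columns of $(c_{ayd})_{a,d}$ sum to $(w_a\pi_a)_a$, and for $y=0$ they sum to $(w_a(1-\pi_a))_a$. Neither vector stays on a fixed line as $\pi$ ranges over $\Pi$. By the preceding proof, the rows must therefore lie on a fixed line for each $y$.

So there are numbers $\rho_0,\rho_1$ such that every table $c(h,P_\pi)\in V$ has $\Pr(D=1\mid Y=y,A=a)=\rho_y$. It follows that

$$R_V(\pi)=\sum_aw_a\big[\pi_a(1-\rho_1)+(1-\pi_a)\rho_0\big].$$

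Choose one such rule $h$ at one prevalence vector. Its conditional rates do not depend on $\pi$, so it satisfies EO and has risk $R_V(\pi)\le\varphi(\pi)$ everywhere. Conversely, a fixed EO rule has pooled table $c(h,P_{\bar\pi})$, where $\bar\pi$ is the average prevalence on the window. This table satisfies EO and the assumed risk bound, which proves part 2.

For PP, the preceding proof shows that the tables in any subspace of $W$ all lie in a single $V_v$ or a single $V^\beta$. Both kinds of subspace are contained in $W$, so (9) gives part 3. ∎

### B.4 Proof of Theorem 6.1

For part 1, apply Theorem 5.1 to the $N$ windows with $\delta=e^{-b}$. Since $b\ge1$, we have $B(N)\le15b$ and $1/|I_j|\le\sqrt{b/|I_j|}$. Robustness, applied to the path supplied for each window, gives the claim.

For part 2, suppose that no policy is $b$-robust with slack $r+12$, and fix any learner. We construct an environment against which it fails with probability greater than $e^{-45b\log(3T)}$.

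*Step 1: a reference environment.* Consider the game in which one player announces $\hat P_t$ and the other replies with a rule. It has finite length and perfect information, so it is determined. Hence there is a strategy $\hat P_t=\nu_t(h_1,\dots,h_{t-1})$ against which every sequence of replies violates robustness.

Let $\bar h_t$ be the mean of the distribution from which the learner draws $h_t$. It is a function of the past. Let $\mathbb P_0$ be the law of the features and the learner's draws when the environment plays $\hat P_t=\nu_t(\bar h_1,\dots,\bar h_{t-1})$. On every history there are $j$ and $\tilde P$ with

$$\sum_tH^2(\hat P_t^X,\tilde P_t^X)\le b,\qquad\operatorname{dist}\Big(\sum_{t\in I_j}c(\bar h_t,\tilde P_t),\,|I_j|C_j\Big)>(r+12)\sqrt{b|I_j|}. \tag{10}$$

*Step 2: removing hindsight.* The path $\tilde P$ may depend on the future. We replace it by one of finitely many paths that do not. Define the compact convex set

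$$K_t=\{(c(\bar h_t,P),s):P\in\mathcal P,\ H^2(\hat P_t^X,P^X)\le s\le2\}\subset\mathbb R^{k+1}.$$

Its points have squared norm at most 5. Given a window $I$ and points $u_t\in K_t$, let

$$F(\theta)=\sum_{t\in I}\max_{v\in K_t}\big(\langle\theta,v-u_t\rangle-\|v\|^2/2\big).$$

The gradient of $F$ is $\sum_{t\in I}(\operatorname{Proj}_{K_t}\theta-u_t)$, which is $T$-Lipschitz. Moreover, $F\ge-5T/2$ and $F(0)\le0$. So $F(\theta)+\|\theta\|$ has a minimizer of norm at most $5T/2$, and $\|\nabla F\|\le1$ at that point.

Fix a $1/T$-net $\Theta'$ of the ball of radius $5T/2$, with $|\Theta'|\le(1+5T^2)^{k+1}\le(3T)^{4k}$. We have shown that some $\theta\in\Theta'$ satisfies

$$\Big\|\sum_{t\in I}(\operatorname{Proj}_{K_t}\theta-u_t)\Big\|\le2. \tag{11}$$

Let $P_t^\theta\in\mathcal P$ be a law witnessing that $\operatorname{Proj}_{K_t}\theta$ belongs to $K_t$. It is determined by the past. For $m=(j,\theta)$, define an environment by

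$$P_t^m=\begin{cases}(1-1/T)P_t^\theta+\hat P_t/T,&t\in I_j,\\ \hat P_t,&t\notin I_j.\end{cases}$$

There are at most $e^{4b}$ such environments. Write $H_{m,t}^2=H^2(\hat P_t^X,(P_t^m)^X)$.

Apply (11) with $I=I_j$ and $u_t=(c(\bar h_t,\tilde P_t),H^2(\hat P_t^X,\tilde P_t^X))$. Mixing with $\hat P_t$ does not increase the Hellinger distances, and it changes the sum of the tables by at most 2. By (10), on every history some $m$ satisfies

$$\sum_tH^2_{m,t}\le b+2,\qquad\operatorname{dist}\Big(\sum_{t\in I_j}c(\bar h_t,P_t^m),\,|I_j|C_j\Big)>(r+8)\sqrt{b|I_j|}. \tag{12}$$

*Step 3: returning to the drawn rules.* A Euclidean martingale that starts at zero and has $n$ increments of norm at most 2 ends with norm above $s$ with probability at most $2e^{-s^2/(8n)}$ (Pinelis, 1994). Apply this under $\mathbb P_0$ to

$$\sum_{t\in I_j}\big[c(h_t,P_t^m)-c(\bar h_t,P_t^m)\big].$$

With probability at least $1-2e^{4b}e^{-8b}\ge1/2$, this sum has norm at most $8\sqrt{b|I_j|}$ for every $m$.

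Let $E_m$ be the event that $\sum_tH_{m,t}^2\le b+2$ and the run $(h_t,P_t^m)_t$ does not pass with slack $r$. By (12), the union of these events has $\mathbb P_0$-probability at least $1/2$. Hence $\mathbb P_0(E_m)\ge e^{-5b}$ for some $m$, which we now fix.

*Step 4: change of measure.* Let $\mathbb P_m$ be the law under environment $m$. Then $d\mathbb P_0/d\mathbb P_m=\prod_tL_t$, where $L_t=\hat P_t^X(X_t)/(P_t^m)^X(X_t)\le T$.

Set $\alpha=1/\log(3T)$, so that $\alpha<1$ and $T^\alpha\le e$. For $0\le x\le T$,

$$x^{1+\alpha}-1-(1+\alpha)(x-1)\le11(\sqrt x-1)^2.$$

Indeed, if $x\le4$, then $x^\alpha\le1+\alpha(x-1)$ bounds the left side by $(x-1)^2\le9(\sqrt x-1)^2$. If $x>4$, the left side is at most $ex\le4e(\sqrt x-1)^2$.

Integrating this inequality at $x=L_t$ against $(P_t^m)^X$ gives $\mathbb E_0[L_t^\alpha\mid\text{past}]\le1+11H_{m,t}^2$. Thus $\prod_tL_t^\alpha e^{-11H^2_{m,t}}$ has $\mathbb P_0$-mean at most one. Since $11(b+2)+6b\le39b$, Markov's inequality yields

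$$\mathbb P_0\Big(E_m\cap\Big\{\prod_tL_t>e^{39b/\alpha}\Big\}\Big)\le e^{-6b}.$$

Therefore

$$\mathbb P_m(E_m)\ge e^{-39b/\alpha}\big(e^{-5b}-e^{-6b}\big)>e^{-45b\log(3T)}.$$

On $E_m$, the learner fails against environment $m$. ∎

### B.5 Proof of Corollary 6.2

Write $\langle u,v\rangle_w=\sum_aw_au_av_a$, with associated norm $\|\cdot\|_w$. Because $A$ is observed, (1) holds with $\Lambda=1/\kappa$, and

$$H^2(P_\pi^X,P_{\pi'}^X)\ge\kappa^2\|\pi-\pi'\|_w^2.$$

The risk of a fixed rule is 1-Lipschitz in $\|\cdot\|_w$. If a rule satisfies DP at $\pi$, then at $\pi'$ its acceptance rate in group $a$ changes by at most $|\pi_a-\pi_a'|$. Randomly reversing at most that fraction of the group's decisions restores the original rate. Hence

$$|R_{\rm DP}(\pi)-R_{\rm DP}(\pi')|\le2\|\pi-\pi'\|_w. \tag{13}$$

In particular $R_{\rm DP}$ is continuous, so $\operatorname{cav}R_{\rm DP}$ is upper semicontinuous by Carathéodory's theorem and compactness.

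For each window $I$, use its table statistic together with

$$g_t(P_{\pi'})=\tfrac12\mathbf 1\{t\in I\}\,\big(w_a\pi'_a,\ w_a\pi'_a\hat\pi_{t,a}\big)_{a\in\mathcal A},$$

padded with zeros. Here $\hat\pi_t$ is the forecast prevalence vector. There are at most $2T^2$ statistics. Part 1 follows as in the proof of (b)$\Rightarrow$(c), since the policy is a plan that keeps $C_\varphi\cap V_{\rm DP}$.

For part 2, suppose that $\pi_t=\pi$ on $I$. Let $\tilde\pi$ be the path that Theorem 5.1 supplies for $g$. Then

$$\sum_{t\in I}\langle\pi-\tilde\pi_t,\pi-\hat\pi_t\rangle_w\le2\sqrt{2|\mathcal A|}\le B/2,\qquad\sum_{t\in I}\|\tilde\pi_t-\hat\pi_t\|_w^2\le B/\kappa^2.$$

The sum $\Sigma=\sum_{t\in I}\|\pi-\hat\pi_t\|_w^2$ therefore satisfies $\Sigma\le B/2+B/(2\kappa^2)+\Sigma/2$, so $\Sigma\le2B/\kappa^2$.

Now use the path supplied for the table statistic, followed by (13) and Cauchy–Schwarz:

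$$\begin{aligned}
R(c_I)&\le\frac1{|I|}\sum_{t\in I}R_{\rm DP}(\hat\pi_t)+\frac1\kappa\sqrt{\frac B{|I|}}+\frac{\sqrt k}{|I|}\\
&\le R_{\rm DP}(\pi)+\frac{2\sqrt2+2}{\kappa}\sqrt{\frac B{|I|}}.
\end{aligned}$$

Since $2\sqrt2+2<5$, part 2 follows. ∎

### B.6 Proof of Proposition 7.1

At $\pi^0=(\frac12,\frac12)$, the rule $D=S$ satisfies DP and has risk $0.1$. By (13), $R_{\rm DP}\le0.3$ on $\Pi$. Sustainability follows from Theorem 4.3.

Let $\pi^1=(\frac12+\Delta,\frac12-\Delta)$. For a rule $h$, write $J_a=\mathrm{TPR}_a-\mathrm{FPR}_a$. Its risk at $\pi^0$ is $\frac12-\frac14(J_0+J_1)$. Between $\pi^0$ and $\pi^1$, its signed acceptance-rate gap changes by $\Delta(J_0+J_1)$. A risk of at most $0.35$ at $\pi^0$ forces this change to be at least $0.6\Delta$. So no rule has risk at most $0.35$ and gap below $0.3\Delta$ at both points.

Divide the first $nL$ rounds into $n$ blocks, and assign $\pi^0$ or $\pi^1$ to each block by an independent fair coin. The pooled table of a block is the table of the learner's average rule on that block. Given the past, the KL divergence of the block's law under $\pi^1$ from its law under $\pi^0$ is at most $4L\Delta^2=\frac12\log n$.

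The inequality of Bretagnolle and Huber (1979) states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Each block therefore fails with conditional probability at least $1/(4\sqrt n)$. All $n$ blocks pass with probability at most $e^{-\sqrt n/4}$. Averaging over the coins gives a fixed sequence with the same bound. ∎
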